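\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sit}{\mathbb{S}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\bZ}{{\boldsymbol{Z}}}
\newcommand{\bU}{{\boldsymbol{U}}}
\newcommand{\bM}{{\boldsymbol{M}}}
\newcommand{\bR}{{\boldsymbol{R}}}
\newcommand{\bV}{{\boldsymbol{V}}}
\newcommand{\bc}{{\boldsymbol{c}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\bvare}{{\boldsymbol{\varepsilon}}}
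\newcommand{\cA}{{\mathcal A}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\proofend}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\swapnumbers
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Lem]{Remark}

\begin{document}

\begin{center}
{\bfseries\Large What survives aggregation of multitype\\[1mm]
Galton--Watson processes with immigration}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A stationary subcritical multitype Galton--Watson process with immigration is summed over $N$ independent copies, over time blocks of length $m$, and possibly over types, and $n$ consecutive totals are observed. We assume finite moments of all orders, an aperiodicity condition, and that $n$ lies between two positive powers of $Nm\to\infty$. We prove that the total variation distance between the laws of the data under two such models is $2\Phi(D/2)-1+o(1)$, where $D$ is an explicit weighted distance between their higher order spectra. For fixed $m$, models whose cumulants first differ at order $s\geq3$ become distinguishable exactly at $n\asymp N^{s-2}$. If $m$ grows at least like a power of $N$, information on the total progeny competes with information from the block boundaries, and a transition can occur at $N\asymp m$. Under nondegeneracy conditions we also find the exact horizon over which the known Gaussian and Brownian limits hold in total variation.
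\end{abstract}

\section{Introduction}

Data on populations usually come as totals over many units and over periods of time. The theory of such temporal and contemporaneous aggregation grew out of the work of Robinson \cite{Rob} and Granger \cite{Gra}, and it has mostly been concerned with weak limits. See Pilipauskait\.e and Surgailis \cite{PilSur} for autoregressive processes, and \cite{BNP2,BNP3} for branching processes with heavy-tailed immigration or random coefficients. Barczy, Ned\'enyi and Pap \cite{BNP} considered $N$ independent copies of a stationary subcritical multitype Galton--Watson process with immigration. Under third moment conditions they showed that the centered sum over the copies and over a time span of order $m$, divided by $\sqrt{Nm}$, tends to a Brownian motion, however $N$ and $m$ tend to infinity. The limit depends on the offspring and immigration laws through a single covariance matrix.

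We determine how much more is retained by a long record of the aggregate. For an illustration, take the migration example of \cite{BNP}, in which each copy counts the inhabitants of a camp. In one model each inhabitant stays with probability $1/2$, and a Poisson$(1)$ number of people arrive at each step. In another, each inhabitant is replaced by a Poisson$(1/2)$ number of people, and the arrivals are Binomial$(2,1/2)$. The totals over $N$ camps have the same mean and autocovariances in the two models, so the limit theorems of \cite{BNP} do not separate them. We shall see that the total variation distance between the laws of $n$ consecutive totals tends to $2\Phi(\sqrt c/12)-1$ if $n/N\to c\in[0,\infty]$, where $\Phi$ is the standard normal distribution function.

Our main result, Theorem \ref{main}, gives such a formula for any two aggregated models. We assume finite moments of all orders, an aperiodicity condition, and that $n$ lies between two positive powers of $Nm$. The models may vary with $N$ and $m$ if these conditions hold uniformly, and types may be merged or unobserved. For scalar data the answer is $2\Phi(D/2)-1+o(1)$ with
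\begin{equation}\label{intro}
 D^2=n\sum_{s=1}^{S}\frac{N^{2-s}}{s!}\int_{\omega_1+\dots+\omega_s=0}
 \frac{|\tilde f_s(\omega)-f_s(\omega)|^2}{f(\omega_1)\cdots f(\omega_s)}\,\dd\omega .
\end{equation}
Here $f_s$ and $\tilde f_s$ are the cumulant spectra of order $s$ of the block sums of one copy in the two models, $f$ is the spectral density in the first model, and $S$ is a large enough constant. For fixed $m$, aggregation therefore has infinitely many statistical thresholds, located at the integer powers of $N$. For a fully observed process, the $j$th offspring cumulants, $j\geq2$, are in general visible only when $n/N^{j-1}\to\infty$. For polynomially growing $m$ there can be a transition at $N\asymp m$, of which the weak limit shows no trace. In the nondegenerate case the Brownian approximation is then valid in total variation exactly for $n=o(m\min\{m,N\})$.

The closest earlier results known to us concern independent observations. Duval and Hoffmann \cite{DuvHof} and Duval \cite{Duv} studied the loss of information in compound Poisson processes sampled with a large step. Carpentier, Duval and Mariucci \cite{CDM} bounded the total variation distance between $n$ increments of a L\'evy process and Gaussian variables, from above and below, in terms of third and fourth moments. Expansions of a divergence in cumulants or moments occur in the entropic central limit theorem \cite{BCG} and in multi-reference alignment \cite{BRW}. The terms $s\leq2$ of \eqref{intro} form the classical information metric of Gaussian time series; see Davies \cite{Dav}. For a single supercritical population, Lockhart \cite{Loc} showed that little beyond the offspring mean and variance can be estimated. Moment estimators for partially observed branching models of fixed size were recently studied in \cite{BMW,HMW}. We know of no earlier formula of the type \eqref{intro} for dependent non-Gaussian data.

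The difficulty is that the data form a single sum of $Nm$ independent processes, in a dimension $n$ that may be any power of $Nm$. They are in general not Markov, and no Edgeworth expansion of their joint law is available. The key step is to show that the aggregate is a Markov chain of subpolynomial order, up to an error smaller than any prescribed power of $Nm$. We deduce this from an expansion of the logarithm of the probabilities on a short window in connected diagrams. The proof uses four known devices: conditioning on a hidden boundary state, as in Birch \cite{Bir}; extraction of Bernoulli parts, as in McDonald \cite{McD}; the decay of inverses of band matrices \cite{DMS}; and the diagram formula of Leonov and Shiryaev \cite{LeoShi}.

Section \ref{MAIN} states the general results. Section \ref{SPECIAL} makes them explicit for fully observed and for single-type processes. The proofs are collected in Section \ref{PROOFS}.

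\section{Total variation distance between aggregated branching processes}\label{MAIN}

We write $\|P-Q\|_\TV=\sup_B|P(B)-Q(B)|$, and $c,C$ for positive constants that may change from line to line. Let $(\bX_k)_{k\in\ZZ}$ be a stationary $p$-type Galton--Watson process with immigration,
\[
 \bX_k=\sum_{i=1}^p\sum_{\ell=1}^{X_{k-1,i}}\bxi^{(i)}_{k,\ell}+\bvare_k .
\]
The offspring vectors $\bxi^{(i)}_{k,\ell}$ and the immigration vectors $\bvare_k$ are independent copies of $\ZZ_+^p$-valued vectors $\bxi^{(i)}$ and $\bvare$. Let $\bM$ be the matrix with columns $\EE\bxi^{(i)}$. Sorting individuals by the arrival time of their immigrant ancestor gives $\bX_k=\sum_{t\leq k}\bZ^{(t)}_{k-t}$. Here the $\bZ^{(t)}$ are independent copies of the process $(\bZ_u)_{u\geq0}$ without immigration started from $\bvare$.

A matrix $\bR\in\ZZ^{d\times p}$ specifies what is recorded. For instance, $\bR$ may be the identity, or a row of ones. We call $(\bR\bZ_u)_{u\geq0}$ the \emph{family history}. A \emph{branching model} consists of the laws above and the matrix $\bR$, subject to two conditions.
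\begin{itemize}
\item[(B1)] The spectral radius of $\bM$ is less than one, and $\bxi^{(1)},\dots,\bxi^{(p)},\bvare$ have finite moments of all orders.
\item[(B2)] For each $i\leq d$, the family history has two values of positive probability that differ by one in coordinate $i$ at a single time and agree elsewhere.
\end{itemize}
For independent copies $\bX^{(j)}$, the data are $Y_1,\dots,Y_n$, where
\begin{equation}\label{data}
 Y_k:=\sum_{j=1}^N\ \sum_{u=(k-1)m+1}^{km}\bR\bX^{(j)}_u .
\end{equation}
Models that are compared have the same $d$, but may have different numbers of types.

\begin{Rem}
Condition (B2) holds if for each $i$ there is a type $j$ with $\bR\be_j=\be_i$ and $\PP(\bxi^{(j)}=0)>0$, such that the immigration law, or the offspring law of a type that occurs, has two atoms differing by $\be_j$. Indeed, one childless individual can then be added to a family. A condition of this kind is needed, since a model taking only even values is recognized by parity, whatever its cumulants. \hfill$\Box$
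\end{Rem}

We prove the main theorem in a wider setting. Put $\Sit:=\ZZ\times\{1,\dots,d\}$. A \emph{site} $x=(k,i)\in\Sit$ has time $\tau(x):=k$ and unit vector $\be_x$. A \emph{history} is a finitely supported sequence $h=(h_u)_{u\geq0}$ in $\ZZ^d$, and its size is $|h|:=\sum_u(u+1)\|h_u\|_1$.

A \emph{cluster model} is a sequence, indexed by integers $\nu\to\infty$, of stationary processes
\[
 Y_k=\sum_{a=1}^\nu\sum_{t\leq k}H^{(a,t)}_{k-t},\qquad k\in\ZZ .
\]
The \emph{clusters} $H^{(a,t)}$ are independent random histories, whose laws may depend on $a$ and $\nu$ but not on the birth time $t$. We require the following.
\begin{itemize}
\item[(C1)] $\sup_{\nu,a}\EE|H^{(a,0)}|^q<\infty$ for every $q$.
\item[(C2)] There is $\delta>0$ such that, for each $i\leq d$ and all large $\nu$, at least $\delta\nu$ indices $a$ admit a history $h$ and a time $u$ with $\PP(H^{(a,0)}=h)\geq\delta$ and $\PP(H^{(a,0)}=h+\be_{(u,i)})\geq\delta$.
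\end{itemize}
We denote the law of $(Y_1,\dots,Y_n)$ under a model $P$ by $P_n$, and put
\[
 K_s(x_1,\dots,x_s):=\nu^{-s/2}\cum(Y_{x_1},\dots,Y_{x_s}),\qquad \Gamma:=K_2 .
\]

An \emph{array} of order $s$ is a symmetric function $\Theta$ on $\Sit^s$ that is invariant under time shifts. Let $\sum^*$ denote summation over the $x\in\Sit^s$ with $\tau(x_1)=0$, and put $|\Theta|_1:=\sum^*|\Theta(x)|$ and $|\Theta|_2^2:=\sum^*\Theta(x)^2$. Suppose that $|\Gamma|_1<\infty$ and $c\,\Id\leq\Gamma\leq C\,\Id$ on $\ell^2(\Sit)$. Then $\Gamma^{-1}$ has summable rows by Wiener's lemma, and for summable arrays we define
\begin{equation}\label{inner}
 \langle\Theta,\Theta'\rangle_\Gamma:=\sum_x{}^{\!*}\sum_{y\in\Sit^s}\Theta(x)\prod_{l=1}^s\Gamma^{-1}(x_l,y_l)\,\Theta'(y).
\end{equation}
By Parseval's identity, this is an integral over $\{\omega\in(\RR/2\pi\ZZ)^s:\sum\omega_l=0\}$ with respect to normalized Haar measure. The Fourier transforms of $\Theta$ and $\Theta'$ are paired through $f(\omega_1)^{-1}\otimes\dots\otimes f(\omega_s)^{-1}$, where $f$ is the Fourier series of $\Gamma$. Hence
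\begin{equation}\label{equiv}
 C^{-s}|\Theta|_2^2\leq\langle\Theta,\Theta\rangle_\Gamma\leq c^{-s}|\Theta|_2^2 ,
\end{equation}
and a change of $\Gamma$ of small operator norm $\epsilon$ multiplies $\langle\Theta,\Theta\rangle_\Gamma$ by $1+O(\epsilon)$.

Let $\kappa_s=\kappa_s^{[m]}$ be the cumulant array of order $s$ of \eqref{data} for $N=1$.

\begin{Lem}\label{basic}
\textup{(i)} For a branching model, \eqref{data} is a cluster model with $\nu=Nm$, and the constants in \textup{(C1)} and \textup{(C2)} do not depend on $N$ or $m$.

\textup{(ii)} In a cluster model, $c\,\Id\leq\Gamma\leq C\,\Id$ for large $\nu$, and for all $s$ and $q$,
\[
 \sum_x{}^{\!*}\bigl(1+\max_l|\tau(x_l)|\bigr)^q\,|K_s(x)|=O(\nu^{1-s/2}).
\]

\textup{(iii)} For a branching model there are arrays $B_s$ and $E_s$, not depending on $m$, such that $|\kappa_s^{[m]}-mB_s-E_s|_1=O(m^{-q})$ for every $q$. The array $B_s$ vanishes unless all times are equal, and there it is the $s$th cumulant of the recorded total progeny $\sum_u\bR\bZ_u$. The array $E_s$ vanishes unless all times lie within distance one, and $E_1=0$.
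\end{Lem}

We call $B_s$ and $E_s$ the \emph{bulk} and \emph{edge} cumulants. The diagonal block $\Omega$ of $B_2$ is the covariance matrix of the Brownian limit of \cite{BNP}, after multiplication of that limit by $\bR$.

We shall also compare with Gaussian laws. A \emph{lattice Gaussian model} is given, for each $\nu$, by arrays $K_1$ and $\Gamma=K_2$, where $\Gamma$ obeys the bounds of Lemma \ref{basic}(ii). Its law on $\ZZ^{dn}$ is proportional to the Gaussian density with mean $\sqrt\nu K_1$ and covariance $\nu\Gamma$, restricted to the times $1,\dots,n$. For such a model we put $K_s:=0$ for $s\geq3$.

\begin{Thm}\label{main}
Fix integers $A\geq1$ and $S\geq A+2$, and let $\nu^{1/A}\leq n\leq\nu^A$. Let $P$ be a cluster model and $\Gamma:=K_2^P$. For cluster or lattice Gaussian models $Q$ and $Q'$ put
\[
 \Delta^Q_s:=K_s^Q-K_s^P,\qquad
 [Q,Q']:=n\sum_{s=1}^S\frac1{s!}\langle\Delta_s^Q,\Delta_s^{Q'}\rangle_\Gamma,\qquad D:=[Q,Q]^{1/2}.
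\]

\textup{(i)} As $\nu\to\infty$,
\[
 \|P_n-Q_n\|_\TV=2\Phi(D/2)-1+o(1).
\]

\textup{(ii)} Let $Q^1,\dots,Q^r$ be such models, with $[Q^i,Q^j]\to g_{ij}\in\RR$. Then, under $P_n$, the vector $(\log(Q^i_n/P_n))_{i\leq r}$ converges in distribution to the normal law with mean $(-g_{ii}/2)_{i}$ and covariance matrix $(g_{ij})$.
\end{Thm}

For branching models with $d=1$, this $D$ is the one in \eqref{intro}. Part (ii) is local asymptotic normality. Locally, the data are worth an observation of each $K_s$ in Gaussian noise of size $n^{-1/2}$, independently for different $s$. Since the cluster laws may depend on $a$, the theorem also covers sums of units with different offspring and immigration laws, provided that (C1) and (C2) hold.

In the next two theorems $P$ and $Q$ come from two fixed branching models, and a tilde marks the quantities of the second.

\begin{Thm}\label{fixed}
Let $m$ be fixed and $N\to\infty$. Let $s$ be the smallest order with $\tilde\kappa_s\neq\kappa_s$. If $3\leq s<\infty$ and $n/N^{s-2}\to c\in[0,\infty]$, then
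\[
 \|P_n-Q_n\|_\TV\to2\Phi\bigl(\tfrac12\sqrt{c\,\mathcal I}\bigr)-1,\qquad
 \mathcal I:=\frac1{s!}\langle\tilde\kappa_s-\kappa_s,\tilde\kappa_s-\kappa_s\rangle_{\kappa_2}>0 .
\]
If $s\leq2$, the distance tends to $1$ whenever $n$ exceeds a positive power of $N$. If all cumulants agree, it tends to $0$ whenever $n$ is bounded by a power of $N$.
\end{Thm}

\begin{Thm}\label{joint}
Let $m\to\infty$, with $1\leq N\leq m^A$ and $m^{1/A}\leq n\leq m^A$ for some $A$. Suppose that the two models have the same mean and the same $\Omega$. Let $s\geq3$ and $r\geq2$ be the smallest orders with $\tilde B_s\neq B_s$ and $\tilde E_r\neq E_r$, and put
\[
 \alpha:=\frac1{s!}\langle\tilde B_s-B_s,\tilde B_s-B_s\rangle_{B_2},\qquad
 \beta:=\frac1{r!}\langle\tilde E_r-E_r,\tilde E_r-E_r\rangle_{B_2}.
\]
Then $\|P_n-Q_n\|_\TV=2\Phi(D_*/2)-1+o(1)$, where
\begin{equation}\label{Dstar}
 D_*^2:=n\biggl(\frac{\alpha}{(Nm)^{s-2}}+\frac{\beta}{m^2(Nm)^{r-2}}\biggr).
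\end{equation}
A term is omitted if the corresponding order does not exist.
\end{Thm}

The ratio of the two terms in \eqref{Dstar} is of order $m^2(Nm)^{r-s}$. Let $N\to\infty$. Then the bulk term dominates if $r\geq s$, and the edge term dominates if $r\leq s-2$. If $r=s-1$, the bulk term dominates for $N=o(m)$ and the edge term for $m=o(N)$. So $N\asymp m$ is the only place at which the source of the information can change.

\begin{Cor}\label{gauss}
Let $P$ come from a fixed branching model, and let $n\geq1$ be arbitrary.

\textup{(i)} Let $m$ be fixed, $N\to\infty$ and $\kappa_3\neq0$. Let $Q$ be the lattice Gaussian model with the mean and covariances of $Y$. Then $\|P_n-Q_n\|_\TV\to0$ if and only if $n=o(N)$.

\textup{(ii)} Let $m\to\infty$, $N\leq m^A$ for some $A$, $B_3\neq0$ and $E_2\neq0$. Let $Q$ be the lattice Gaussian model with the mean of $Y$ and independent blocks of covariance $Nm\Omega$. Then $\|P_n-Q_n\|_\TV\to0$ if and only if $n=o(m\min\{m,N\})$.

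In both ranges, after independent uniform variables on $[-\frac12,\frac12]$ are added to all coordinates, the data are within total variation $o(1)$ of the corresponding Gaussian vector in $\RR^{dn}$.
\end{Cor}

The Gaussian vector in (ii) consists of $n$ increments of the Brownian limit of \cite{BNP}, with centering and scaling undone.

\section{Special cases: fully observed and single-type processes}\label{SPECIAL}

Let $m=1$ and let $\bR$ be the identity. Let $\bc_j^{(i)}$ and $\bc_j^{\bvare}$ be the cumulant tensors of order $j$ of $\bxi^{(i)}$ and $\bvare$, with $\bc_0^{(i)}:=0$. Put
\[
 \bmu:=\EE\bX_0,\qquad \Sigma:=\var(\bX_0),\qquad \bV_j:=\sum_{i=1}^p\mu_i\bc_j^{(i)}+\bc_j^{\bvare}.
\]
Then $\bV_1=\bmu$, and $\bV:=\bV_2$ is the innovation covariance matrix of \cite{BNP}. For tensors of order $j$, let $(\cdot,\cdot)_\bV$ be the inner product given by $(\bV^{-1})^{\otimes j}$. We write $\Delta$ for the difference between the values in the two models.

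\begin{Thm}\label{full}
For two fully observed branching models, let $s$ be the smallest integer for which the lists $(\bV_s,\bc^{(1)}_{s-1},\dots,\bc^{(p)}_{s-1})$ differ. If $3\leq s<\infty$, then $s$ is the order in Theorem \ref{fixed}, and
\[
 \mathcal I=\frac{(\Delta\bV_s,\Delta\bV_s)_\bV}{s!}
 +\frac1{(s-1)!}\sum_{i,j=1}^p\Sigma_{ij}\bigl(\Delta\bc^{(i)}_{s-1},\Delta\bc^{(j)}_{s-1}\bigr)_\bV .
\]
For each $j\geq2$, the distance $\|P_n-Q_n\|_\TV$ tends to $1$ for all pairs of such models with different offspring cumulants of order $j$ if and only if $n/N^{j-1}\to\infty$.
\end{Thm}

Thus separating reproduction from immigration costs one extra power of $N$. The combination $\bV_j$ is visible once $n/N^{j-2}\to\infty$, but its summands in general are not.

\begin{Rem}
In the example of the Introduction, both models have $\bM=1/2$, $\bmu=2$, $\bV=3/2$, $\Sigma=2$ and $\bV_3=1$. The offspring variances are $1/4$ and $1/2$. Hence $s=3$ and $\mathcal I=\frac12\cdot2\cdot(1/4)^2/(3/2)^2=1/36$, as claimed there. \hfill$\Box$
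\end{Rem}

\begin{Rem}
Let $p=d=1$ and $\bR=1$, let $M$ be the offspring mean, and let $m\to\infty$. The autocovariances of one copy are $\Sigma M^{|u|}$, so $\Omega=\Sigma(1+M)/(1-M)$. Formula \eqref{edge} below gives
\[
 E_2(0,\pm1)=\Omega\,g(M),\qquad E_2(0,0)=-2\Omega\,g(M),\qquad g(M):=\frac{M}{1-M^2}.
\]
Take two models with the same mean and the same $\Omega$, but with different offspring means and different third cumulants of the total progeny. In the setting of Theorem \ref{joint},
\[
 D_*^2=n\biggl(\frac{(\Delta B_3)^2}{6\,\Omega^3Nm}+\frac{3\,(g(\tilde M)-g(M))^2}{m^2}\biggr).
\]
With few copies and long blocks, the models are told apart by skewness. With many copies, they are told apart by the correlation of adjacent blocks. \hfill$\Box$
\end{Rem}

\section{Proofs}\label{PROOFS}

\noindent{\bf Proof of Lemma \ref{basic}.}
(i) Let $t_i(k)$ be the $q$th moment of the number of individuals in the first $k$ generations of a family founded by one individual of type $i$. Expand the $q$th power over the subtrees of the children. The terms in which all factors come from one subtree contribute $\sum_jM_{ji}t_j(k-1)$. The other terms are bounded in $k$, by (B1) and induction on $q$. Thus $t(k)\leq\bM^\top t(k-1)+C\one$, and $t(k)$ is bounded. So the total progeny of $\bvare$ has all moments. It also bounds the duration of the family, and hence the size of the family history has all moments.

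Let $a$ run over the pairs consisting of a copy and a position in a block. Let $H^{(a,t)}$ be the history of the family arriving in that copy at that position of block $t$, summed over blocks. This summation does not increase sizes, and it maps the two histories of (B2) to two histories as in (C2).

(ii) By independence, $K_s(x)$ is $\nu^{-s/2}$ times the sum over all clusters of the corresponding cumulant of the cluster. The moment--cumulant formula and (C1) give the summability bound, and hence $\Gamma\leq C\,\Id$.

Choose disjoint sets $\cA_1,\dots,\cA_d$ of $\lfloor\delta\nu/d\rfloor$ indices, such that $a\in\cA_i$ satisfies (C2) for $i$, with a history $h_a$ and a time $u_a$. For $a\in\cA_i$, we \emph{assign} the cluster $H^{(a,k-u_a)}$ to the site $x=(k,i)$. No cluster is assigned to two sites. For finitely supported $\theta$, a cluster assigned to $x$ contributes at least $\delta\theta_x^2/2$ to $\var(\sum_y\theta_yY_y)$. This gives $\Gamma\geq c\,\Id$.

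(iii) Let $\varkappa(u)$, $u\in\ZZ^s$, be the joint cumulant tensor of $\bR\bX_{u_1},\dots,\bR\bX_{u_s}$. By (i) and (ii) with $m=1$, the sum $\sum_{\min u=0}(1+\max u)^q\|\varkappa(u)\|$ is finite for every $q$. Fix $u$ with $\min u=0$ and $\max u<m$. Of its $m$ translates modulo $m$, exactly $m-\max u$ lie in one block. For each $j=1,\dots,\max u$, one translate is cut by a block boundary between $j-1$ and $j$. Therefore, for $k\in\ZZ^s$ with $\min k=0$, we put
\begin{equation}\label{edge}
\begin{aligned}
 B_s(k)&:=\one_{\{k=0\}}\sum_{\min u=0}\varkappa(u),\\
 E_s(k)&:=\sum_{\min u=0}\varkappa(u)\sum_{j=1}^{\max u}
 \Bigl(\one_{\{k_l=\one_{\{u_l\geq j\}}\text{ for all }l\}}-\one_{\{k=0\}}\Bigr).
\end{aligned}
\end{equation}
The $u$ with $\max u\geq m$ cause an error $O(m^{-q})$. Writing $\varkappa$ as a sum over families shows that $B_s(0)$ is the $s$th cumulant of $\sum_u\bR\bZ_u$.
\proofend

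We now prepare the proof of Theorem \ref{main}. By Lemma \ref{basic}(ii), a change of $S$ changes $D^2$ by $O(1/\nu)$. So we take $S=2A+4$. With $\lambda:=\nu^{-1/2}$ we then have
\begin{equation}\label{S}
 n\lambda^{S-1}\leq\nu^{-3/2}.
\end{equation}
We write $u\prec v$, or $u=O_\prec(v)$, if $|u|=O(\nu^\epsilon v)$ for every $\epsilon>0$. A quantity is \emph{negligible} if it is $O(\nu^{-q})$ for every $q$. These bounds are uniform in all the other variables. An interval $I$ of times is identified with its set of sites, and $|I|$ is the number of these sites. We write $\Gamma_I$ for the restriction of $\Gamma$ to $I$, and $\varphi_I$ for the centered Gaussian density with covariance $\Gamma_I$.

\medskip
\noindent{\bf Truncation.}
By (C1) and a diagonal argument, there are integers $b=b_\nu$ with $(\log\nu)^2\leq b\prec1$ such that $\max_a\EE(|H^{(a,0)}|^q;\,|H^{(a,0)}|>b)$ is negligible for every $q$, in each of the finitely many cluster models considered. Replace every cluster of size greater than $b$ by zero. The expected number of replaced clusters that meet $[1,n]$ is negligible, and so is the change of $P_n$ in total variation. By the moment--cumulant formula, each $K_s$ changes negligibly in $|\cdot|_1$. The atoms in (C2) have bounded size, so (C2) is preserved.

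For a lattice Gaussian model put $z:=\lambda y-K_1$ and $\gamma_I(y):=\lambda^{|I|}\varphi_I(z)$. By Poisson summation, a Gaussian density on $\RR^r$, $r\leq dn$, with covariance at least $c\nu\,\Id$ sums over $\ZZ^r$ to $1+O(ne^{-c\nu})$. Conditional covariances inherit this lower bound. Hence every marginal of the model equals the corresponding $\gamma_I$, up to a factor whose distance from $1$ is negligible. Poisson summation also shows that the moments of $z$ of bounded order are Gaussian up to negligible errors.

We choose $b$ so that, in addition, setting $\Gamma(x,y)=0$ for $|\tau(x)-\tau(y)|\geq b$ changes $\Gamma$ negligibly in each Gaussian model. This changes $\log\gamma_{[1,n]}$ by a negligible multiple of $n+\|z\|^2$, so the law changes negligibly too.

These truncations affect neither assertion of Theorem \ref{main}; for the likelihood ratios, see \eqref{transfer} below. From now on all clusters have size at most $b$, and for $s\geq2$ all $K_s$ vanish when two times differ by $b$ or more. We put $L:=b^4$.

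\medskip
\noindent{\bf Expansion on a window.}
Let $I$ be an interval of at most $L+1$ times. Let $T$ be a sum of independent $\ZZ^I$-valued vectors, and let $Z:=\lambda(T-\EE T)$. In the next two lemmas $K_s$, $s\geq2$, denotes the cumulants of $Z$, and $\Gamma_I=K_2$. We call $T$ \emph{regular} if the following hold with fixed constants.
\begin{itemize}
\item[(R1)] Each summand has $\ell^1$-norm at most $b$ and vanishes outside a nonrandom interval of at most $b$ times. Each time lies in at most $b\nu$ of these intervals.
\item[(R2)] There are disjoint sets of at least $c\nu$ summands, one set for each site $x\in I$. Each summand in the set of $x$ has two atoms of mass at least $c$ that differ by $\be_x$.
\item[(R3)] $c\,\Id\leq\Gamma_I\leq C\,\Id$.
\end{itemize}
The restriction of a cluster model to $I$ is regular, by the assignment made in the proof of Lemma \ref{basic}. By (R1), $K_s(x)\prec\lambda^{s-2}$ for each $s\geq2$. Hoeffding's inequality gives
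\begin{equation}\label{hoeff}
 \PP(\|Z\|_\infty>b^2/2)\leq2|I|e^{-b/8},
\end{equation}
which is negligible.

For $z\in\RR^I$ put $w:=\Gamma_I^{-1}z$, and let $G$ be a centered Gaussian vector with covariance $\Gamma_I^{-1}$. Define
\[
 \cK(v):=\sum_{s=3}^S\frac1{s!}\sum_{x\in I^s}K_s(x)\,v_{x_1}\cdots v_{x_s},\qquad
 F_I(z):=\sum_{j=1}^{S-2}\frac1{j!}\cum_j\bigl(\cK(w+\ii G)\bigr),
\]
where $\cum_j$ denotes the $j$th cumulant.

\begin{Lem}\label{local}
If $T$ is regular, $y\in\ZZ^I$, and $z:=\lambda(y-\EE T)$ satisfies $\|z\|_\infty\leq2b^2$, then
\[
 \log\PP(T=y)=|I|\log\lambda+\log\varphi_I(z)+F_I(z)+O_\prec(\lambda^{S-1}).
\]
\end{Lem}

\noindent{\bf Proof.}
Put $\cM(v):=\EE e^{v^\top Z}$. Exponential tilting followed by Fourier inversion gives
\begin{equation}\label{inv}
 \PP(T=y)=\Bigl(\frac\lambda{2\pi}\Bigr)^{|I|}\int_{[-\pi/\lambda,\pi/\lambda]^I}
 \cM(w+\ii u)\,e^{-(w+\ii u)^\top z}\,\dd u .
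\end{equation}
Note that $\|w\|\prec1$. For complex $v$ with $\|v\|\prec1$, the logarithm of the moment generating function of a single scaled summand has Taylor remainder $O((\lambda b\|v\|)^{S+1})$ after order $S$. There are $O_\prec(\nu)$ summands, so
\begin{equation}\label{taylor}
 \log\cM(v)=\tfrac12v^\top\Gamma_Iv+\cK(v)+O_\prec(\lambda^{S-1}),\qquad \cK(v)\prec\lambda .
\end{equation}

Tilting a summand by $\lambda w$ changes the masses of its atoms by factors $1+o(1)$. So a tilted summand in the set of $x$ has a characteristic function whose modulus at $\lambda u$ is at most
\[
 1-c\bigl(1-|\cos(\lambda u_x/2)|\bigr)\leq e^{-c\lambda^2u_x^2}.
\]
By (R2), $|\cM(w+\ii u)|\leq\cM(w)e^{-c\|u\|^2}$ on the whole domain of integration. By \eqref{taylor} and (R3), the part of \eqref{inv} with $\|u\|>b^3$ is therefore at most $\lambda^{|I|}\varphi_I(z)\,C^{|I|}e^{-cb^6}$. The factor $C^{|I|}e^{-cb^6}$ is negligible, because $|I|\leq d(b^4+1)$.

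On the remaining part we use \eqref{taylor} and the identity
\[
 \tfrac12(w+\ii u)^\top\Gamma_I(w+\ii u)-(w+\ii u)^\top z
 =-\tfrac12z^\top\Gamma_I^{-1}z-\tfrac12u^\top\Gamma_Iu .
\]
We obtain
\[
 \frac{\PP(T=y)}{\lambda^{|I|}\varphi_I(z)}
 =\EE\bigl(e^{\cK(w+\ii G)};\,\|G\|\leq b^3\bigr)+O_\prec(\lambda^{S-1}).
\]
Expand the exponential up to order $S-2$. Then drop the restriction on $G$, at a negligible cost. Since $\EE|\cK(w+\ii G)|^j\prec\lambda^j$ for each $j$, taking logarithms turns the moments into cumulants, with an error $O_\prec(\lambda^{S-1})$.
\proofend

We use the following case of the formula of Leonov and Shiryaev \cite{LeoShi}. The joint cumulant of $j$ products of jointly Gaussian variables is a sum over those partitions of all the factors into singletons and pairs that connect the $j$ products. A singleton contributes a mean and a pair contributes a covariance. Here the means are $w_x$ and the covariances are $-\Gamma_I^{-1}(x,x')$. So $F_I$ is a fixed finite linear combination, depending only on $S$, of the sums
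\begin{equation}\label{diagram}
 \sum_{\text{sites in }I}\ \prod_{v=1}^jK_{s_v}(x_{v,1},\dots,x_{v,s_v})
 \prod_{\text{pairs}}\Gamma_I^{-1}(x,x')
 \prod_{\text{singletons}}\ \sum_{x'\in I}\Gamma_I^{-1}(x,x')z_{x'} .
\end{equation}
In these sums $1\leq j\leq S-2$, $3\leq s_v\leq S$, and the pairs connect the vertices $1,\dots,j$.

To exploit connectedness, fix one constant $C$ valid in (R3) for all the sums and models considered, and put
\[
 \Pi_I:=C^{-1}\sum_{r=0}^{b-1}(\Id-\Gamma_I/C)^r .
\]
The norm $\|\Gamma_I^{-1}-\Pi_I\|\leq c^{-1}(1-c/C)^b$ is negligible. The entry $\Pi_I(x,y)$ vanishes if $|\tau(x)-\tau(y)|\geq b^2$. It depends only on the restriction of $\Gamma_I$ to the times within distance $b^2$ of $\tau(x)$. These facts hold for intervals of any length.

\begin{Lem}\label{predict}
Let $T$ be regular on $I=[0,L]$, let $I':=[0,L-1]$, and let $y,z$ be as in Lemma \ref{local}. Then
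\[
 \log\PP(T_L=y_L\,|\,T_{I'}=y_{I'})=d\log\lambda+\Psi+O_\prec(\lambda^{S-1}),
\]
where $\Psi$ is a function, the same for all regular sums, of the restrictions of $z,K_2,\dots,K_S$ to the times $[L-b^3,L]$.
\end{Lem}

\noindent{\bf Proof.}
Apply Lemma \ref{local} on $I$ and on $I'$, and subtract. Let $\Lambda$ be the $d\times d$ diagonal block of $\Gamma_I^{-1}$ at time $L$; its eigenvalues lie in $[1/C,1/c]$. The Gaussian terms give
\begin{equation}\label{gausspart}
 \log\varphi_I(z)-\log\varphi_{I'}(z_{I'})
 =-\tfrac d2\log2\pi+\tfrac12\log\det\Lambda-\tfrac12w_L^\top\Lambda^{-1}w_L .
\end{equation}
Replacing $\Gamma_I^{-1}$ by $\Pi_I$ causes a negligible error and leaves an expression of the required kind.

Make the same replacement in \eqref{diagram}, for $I$ and for $I'$. By connectedness, the times of all the sites in a nonzero term then lie in an interval of length $C_Sb^2$, where $C_S$ depends only on $S$. The terms in which all times are less than $L-b^2$ are the same for $I$ and $I'$, and they cancel. The other terms depend only on the times in $[L-(C_S+2)b^2,L]$, which is contained in $[L-b^3,L]$ for large $\nu$.
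\proofend

\noindent{\bf The approximate Markov property.}
For a model $P$, let $p_I$ be the law of $Y_I$. Let $p(v\,|\,y)$ be the conditional probability of $Y_L=v$ given $Y_{[0,L-1]}=y$, chosen arbitrarily on null events. For a lattice Gaussian model we define these objects from the normalized weights $\gamma_I$. Put
\[
 \widehat P_n(y):=p_{[1,L]}(y_1,\dots,y_L)\prod_{k=L+1}^np(y_k\,|\,y_{k-L},\dots,y_{k-1}).
\]

\begin{Lem}\label{markov}
For a cluster or lattice Gaussian model, and for $L<k\leq n$,
\begin{equation}\label{mark}
 \EE\bigl\|\PP(Y_k\in\cdot\,|\,Y_1,\dots,Y_{k-1})-p(\cdot\,|\,Y_{k-L},\dots,Y_{k-1})\bigr\|_\TV\prec\lambda^{S-1}.
\end{equation}
Consequently, $\|P_n-\widehat P_n\|_\TV\to0$.
\end{Lem}

\noindent{\bf Proof.}
Consider a cluster model, and shift time so that $k=L$. For $a\in\cA_i$, construct $H^{(a,t)}$ as follows. With probability $2\delta$ the cluster is \emph{flagged}, and then it equals $h_a$ plus an independent fair bit times $\be_{(u_a,i)}$. Otherwise it is drawn from the remaining part of its law. The bit acts at the site to which the cluster is assigned.

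Let $\cG$ be generated by all the information on the clusters born before time $0$, except for the bits that act at times $\geq0$. Then $Y_t$ is $\cG$-measurable for $t<0$. On $I=[0,L]$ we have $Y_I=Y^\circ+T$. Here $Y^\circ$ is $\cG$-measurable and vanishes at times $\geq b$. The vector $T$ is the sum of the hidden bits and of the restrictions to $I$ of the clusters born at times $\geq0$. Given $\cG$, these summands are independent and satisfy (R1).

A cluster assigned to $x\in I$ supplies a summand as in (R2) if it is born at a time $\geq0$, or if it is flagged. By Hoeffding's inequality, (R2) holds outside a $\cG$-measurable event of negligible probability. The lower bound in (R3) follows from (R2), as in Lemma \ref{basic}(ii). The upper bound holds because the bits add at most $\Id/4$ to the normalized covariance of the other summands. Thus $T$ is conditionally regular outside that event.

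At times $\geq b$, the vectors $T$ and $Y$ coincide, and the conditional cumulants of $T$, including the mean, equal the cumulants of $Y$. Put $\pi(v):=\PP(Y_L=v\,|\,\cG,Y_{[0,L-1]})$. Apply \eqref{hoeff} and Lemma \ref{predict} twice: to $T$ given $\cG$, and to $Y_I$. Since $L-b^3\geq b$, the two values of $\Psi$ agree. So, outside an event of negligible probability,
\[
 p(Y_L\,|\,Y_{[0,L-1]})/\pi(Y_L)=1+O_\prec(\lambda^{S-1}).
\]
It follows that
\[
 \EE\|\pi-p(\cdot\,|\,Y_{[0,L-1]})\|_\TV
 =\EE\bigl(1-p(Y_L\,|\,Y_{[0,L-1]})/\pi(Y_L)\bigr)^+\prec\lambda^{S-1}.
\]
The conditional law in \eqref{mark} is a conditional expectation of $\pi$. Convexity of the norm gives \eqref{mark}.

For a lattice Gaussian model, the conditional probability given the whole past is $\gamma_{[1,k]}/\gamma_{[1,k-1]}$, up to a negligible relative error. The argument after \eqref{gausspart} applies to the interval $[1,k]$, because a negligible quantity times a power of $n$ is negligible. The ratio of the two conditional probabilities is thus negligibly close to $1$ when $\|z\|_\infty\leq2b^2$, and \eqref{mark} follows as before.

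Finally, replace the transition kernels of $P_n$ by $p$ one at a time, starting with the last. Each replacement costs at most the left-hand side of \eqref{mark}, and the initial laws differ negligibly. The total cost is $O_\prec(\nu^{-3/2})$ by \eqref{S}.
\proofend

\noindent{\bf Proof of Theorem \ref{main}.}
Passing to subsequences, we may assume that $D\to D_\infty\in[0,\infty]$. We write $\Delta_s:=\Delta_s^Q$ and $z:=\lambda Y-K_1^P$, and we use $q$ for the window laws and the kernel of $Q$.

In Steps 1--3 we assume $D_\infty<\infty$. Put $\rho:=n^{-1/2}$ and $\eta:=\rho+\lambda\leq2\nu^{-1/(2A)}$. By \eqref{equiv}, all entries of $\Delta_1,\dots,\Delta_S$ are $O(\rho)$.

\smallskip
\emph{Step 1: linearization.}
With $w$ and $G$ defined from $P$, let
\[
 \He^I_x(z):=\EE\prod_{l=1}^s(w+\ii G)_{x_l}\quad(x\in I^s),\qquad
 W_I:=\sum_{s=1}^S\frac1{s!}\sum_{x\in I^s}\Delta_s(x)\He^I_x(z).
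\]
We claim that, if $I$ has at most $L+1$ times and $\|z_I\|_\infty\leq b^2$, then
\begin{equation}\label{lin}
 \log(q_I/p_I)=W_I+O_\prec(\rho\eta).
\end{equation}
Apply Lemma \ref{local} to both models; for a Gaussian $Q$ it holds with $F_I=0$. In passing from $P$ to $Q$, the vector $z$ becomes $z-\Delta_1$ and $K_s$ becomes $K_s+\Delta_s$. The Gaussian term changes by
\[
 \Delta_1^\top w+\tfrac12\bigl(w^\top\Delta_2w-\operatorname{tr}(\Gamma_I^{-1}\Delta_2)\bigr)+O_\prec(\rho^2),
\]
with $\Delta_1$ and $\Delta_2$ restricted to $I$. This gives the terms $s=1,2$ of $W_I$.

In \eqref{diagram}, change one factor at a time. Each factor changes by $O_\prec(\rho)$. Changing the factor $K_s$ in the diagrams with $j=1$ gives the terms $s\geq3$ of $W_I$. Every other change leaves a factor $K_{s_v}\prec\lambda$, and so contributes $O_\prec(\rho\lambda)$. Since $\lambda^{S-1}\leq\rho^2$, this proves \eqref{lin}.

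For $L<k\leq n$ let $\cT_k$ be the event that $\|z\|_\infty\leq b^2$ on $[k-L,k]$. Its complement has negligible probability under both models. Put
\[
 r_k:=\frac{q(Y_k\,|\,Y_{[k-L,k-1]})}{p(Y_k\,|\,Y_{[k-L,k-1]})},\qquad
 \chi_k:=(r_k-1)\one_{\cT_k},\qquad
 \ell_k:=W_{[k-L,k]}-W_{[k-L,k-1]}.
\]
By \eqref{lin},
\begin{equation}\label{chi}
 \chi_k\prec\rho,\qquad \chi_k=\ell_k\one_{\cT_k}+O_\prec(\rho\eta).
\end{equation}

\smallskip
\emph{Step 2: the variance.}
We show that $n\EE_P\ell_k^2=D^2+o(1)$. The variable $\ell_k$ is a polynomial of bounded degree in $O_\prec(1)$ coordinates of $z$, with coefficients $O_\prec(\rho)$. Each cumulant of $z$ of order at least three is $O_\prec(\lambda)$. So, at a cost $O_\prec(\rho^2\lambda)$, we may compute $\EE\ell_k^2$ as if $z$ were Gaussian with covariance $\Gamma$.

Let $I=[k-L,k]$ and $I'=[k-L,k-1]$. The generating function of the polynomials $\He^I$ is
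\[
 \exp\bigl(\theta^\top w-\tfrac12\theta^\top\Gamma_I^{-1}\theta\bigr)=\varphi_I(z-\theta)/\varphi_I(z).
\]
Under the Gaussian law, its conditional expectation given $z_{I'}$ is the same expression for $I'$. Hence $\EE(W_I\,|\,z_{I'})=W_{I'}$. The product of the generating functions at $\theta$ and $\theta'$ has expectation $\exp(\theta^\top\Gamma_I^{-1}\theta')$. Therefore
\[
 \EE\ell_k^2=\EE W_I^2-\EE W_{I'}^2=\sum_{s=1}^S\frac{a_s(I)-a_s(I')}{s!},
\]
where
\[
 a_s(I):=\sum_{x,y\in I^s}\Delta_s(x)\prod_l\Gamma_I^{-1}(x_l,y_l)\,\Delta_s(y).
\]

Replace $\Gamma_I^{-1}$ by $\Pi_I$, and group the terms according to $t=\tau(x_1)$. The sum of a group then depends only on the set $(I-t)\cap[-b^3,b^3]$. If this set is all of $[-b^3,b^3]$, the sum equals $\langle\Delta_s,\Delta_s\rangle_\Gamma$ up to a negligible error. Since $L>2b^3+1$, the intervals $I$ and $I'$ have the same boundary groups, and $I$ has one more interior group. So $a_s(I)-a_s(I')=\langle\Delta_s,\Delta_s\rangle_\Gamma$ up to a negligible error, which proves the claim.

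By \eqref{chi}, also $n\EE_P\chi_k^2=D^2+o(1)$. Under $P$ the sequence $(\chi_k)$ is stationary and $(L+b)$-dependent, so $\var(\sum_k\chi_k^2)\prec n\rho^4=\rho^2$. Hence
\begin{equation}\label{qv}
 \sum_k\chi_k^2\to D_\infty^2\qquad\text{in }L^2(P).
\end{equation}

\smallskip
\emph{Step 3: the central limit theorem.}
Put $\cF_k:=\sigma(Y_1,\dots,Y_k)$. By \eqref{mark}, the conditional mean $\EE_P(\chi_k\,|\,\cF_{k-1})$ differs by $O_\prec(\lambda^{S-1})$ in $L^1$ from the mean of $\chi_k$ under the kernel $p$.

The latter mean vanishes unless $\|z_{I'}\|_\infty\leq b^2$. In that case it is the difference of the probabilities of $\|z_k\|_\infty>b^2$ under the kernels $p$ and $q$. Moreover, $p_{I'}\leq2q_{I'}$ there, by \eqref{lin}. So its $L^1(P)$-norm is at most the probability of $\cT_k^c$ under $p_I$ plus twice that under $q_I$, which is negligible. By \eqref{S},
\[
 \sum_k|\EE_P(\chi_k\,|\,\cF_{k-1})|\to0\qquad\text{in }L^1(P).
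\]

The martingale differences $\chi_k-\EE_P(\chi_k\,|\,\cF_{k-1})$ are uniformly $O_\prec(\rho)=o(1)$. By \eqref{qv}, the sum of their squares tends to $D_\infty^2$ in $L^1$. The martingale central limit theorem of McLeish \cite{McL} requires only these two facts. It shows that $\sum_k\chi_k$ converges in distribution to $\mathcal N(0,D_\infty^2)$. If $D_\infty=0$, this follows directly from the $L^2$ bound.

The event $\bigcap_k\cT_k$ has probability tending to one. On it, the first $L$ observations contribute $O_\prec(\rho)$ to the logarithm of the likelihood ratio, and
\[
 \log\frac{\widehat Q_n}{\widehat P_n}=\sum_k\chi_k-\frac12\sum_k\chi_k^2+O_\prec(\rho).
\]
This converges in distribution to $\mathcal N(-D_\infty^2/2,D_\infty^2)$.

Now let $P_n$ and $Q_n$ be the original, untruncated laws. By Lemma \ref{markov} they are within total variation $o(1)$ of $\widehat P_n$ and $\widehat Q_n$, so
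\begin{equation}\label{transfer}
 \EE_{P_n}\biggl|\frac{\widehat P_n}{P_n}-1\biggr|+\EE_{P_n}\biggl|\frac{Q_n-\widehat Q_n}{P_n}\biggr|\to0 .
\end{equation}
Since $\log(\widehat Q_n/\widehat P_n)$ is tight, $\log(Q_n/P_n)$ differs from it by $o(1)$ in probability. For a standard normal variable $\zeta$ we conclude that
\[
 \|P_n-Q_n\|_\TV=\EE_{P_n}(1-Q_n/P_n)^+\to\EE\bigl(1-e^{D_\infty\zeta-D_\infty^2/2}\bigr)^+=2\Phi(D_\infty/2)-1 .
\]

This proves (i) for $D_\infty<\infty$. The polynomial $\ell_k$ is linear in $(\Delta_s)_s$. So Steps 2 and 3 apply to any linear combination of the variables $\chi_k$ belonging to $Q^1,\dots,Q^r$, and the Cram\'er--Wold device gives (ii).

\smallskip
\emph{Step 4: the case $D_\infty=\infty$.}
Put $\sigma:=D/\sqrt n$. Along a further subsequence, one of the following two cases holds for all $\nu$.

Suppose that $\sigma\leq\nu^{-1/(4A)}$. Fix $t\geq2$ and put $n':=\lfloor t^2/\sigma^2\rfloor$. Then $\nu^{1/(2A)}\leq n'\leq n$ for large $\nu$. Apply the case already proved, with $2A$ in place of $A$, to the first $n'$ observations. It gives $\liminf\|P_n-Q_n\|_\TV\geq2\Phi(t/2)-1$. Now let $t\to\infty$.

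Suppose that $\sigma>\nu^{-1/(4A)}$. The orders $s\geq3$ contribute $O(1/\nu)$ to $\sigma^2$, and $\Delta_2$ has range less than $b$. By \eqref{equiv}, some entry of $\Delta_1$ or $\Delta_2$ has modulus at least $\nu^{-1/(3A)}$ for large $\nu$. If this is true of an entry $\Delta_1(x)$, take the average of the time shifts of $z_x$. Otherwise it is true of some $\Delta_2(x,y)$, and we take the average of the time shifts of $z_xz_y$, whose mean differs between the models by $\Delta_2(x,y)+\Delta_1(x)\Delta_1(y)$. In both cases the two means differ by at least $\nu^{-1/(3A)}/2$. Both variances are $O_\prec(1/n)=O_\prec(\nu^{-1/A})$. Chebyshev's inequality gives $\|P_n-Q_n\|_\TV\to1$.
\proofend

\noindent{\bf Proof of Theorem \ref{fixed}.}
We have $K_j=\nu^{-j/2}N\kappa_j$ and $\Gamma=\kappa_2/m$. Hence
\[
 \langle\Delta_j,\Delta_j\rangle_\Gamma=N^{2-j}\langle\tilde\kappa_j-\kappa_j,\tilde\kappa_j-\kappa_j\rangle_{\kappa_2}.
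\]
For $0<c<\infty$ this gives $D^2\to c\,\mathcal I$, and Theorem \ref{main} applies. The other assertions follow from the same formula and from the monotonicity of the distance in $n$.
\proofend

\noindent{\bf Proof of Theorem \ref{joint}.}
Here $m$ and $n$ lie between positive powers of $\nu=Nm$. By Lemma \ref{basic}(iii), $K_j=\nu^{1-j/2}(B_j+E_j/m)$ up to a negligible error. In particular $\Gamma=B_2+O(1/m)$, so $B_2\geq c\,\Id$. Writing $\|\cdot\|$ for the norm of $\langle\cdot,\cdot\rangle_{B_2}$, we obtain
\[
 D^2=(1+o(1))\,n\sum_{j=1}^S\frac{\nu^{2-j}}{j!}\Bigl\|\tilde B_j-B_j+\frac{\tilde E_j-E_j}m\Bigr\|^2+o(1).
\]
Take $S$ larger than those of $r$ and $s$ that exist, and expand the squares. The bulk terms sum to $(1+o(1))\alpha\nu^{2-s}$, and the edge terms to $(1+o(1))\beta m^{-2}\nu^{2-r}$. The cross terms vanish for $j<s$, so they sum to $O(\nu^{2-s}/m)$. Thus $D^2=(1+o(1))D_*^2+o(1)$, and Theorem \ref{main} applies.
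\proofend

\noindent{\bf Proof of Corollary \ref{gauss}.}
In (i) we have $D^2\sim nN^{-1}\langle\kappa_3,\kappa_3\rangle_{\kappa_2}/6$. In (ii) the preceding proof applies with $\tilde B_1=B_1$, $\tilde B_2=B_2$, and all other bulk and edge cumulants of $Q$ equal to zero. Then $s=3$ and $r=2$, so $D_*^2\asymp n/(m\min\{m,N\})$. Apply Theorem \ref{main} when $n$ is a constant multiple of the threshold. Both equivalences then follow from monotonicity in $n$, which holds for $Q$ up to a negligible error.

For the last assertion, note that $n=o(\nu)$ in both ranges. Add a uniform vector $u$ to a vector $y$ with law $Q_n$. The sum has density $(1+o(1))\gamma_{[1,n]}(y)$ at $y+u$, uniformly. Its Kullback--Leibler divergence from the Gaussian law is therefore
\[
 \EE\Bigl(\lambda u^\top\Gamma_{[1,n]}^{-1}z+\tfrac12\lambda^2u^\top\Gamma_{[1,n]}^{-1}u\Bigr)+o(1)
 =\frac{\operatorname{tr}\Gamma_{[1,n]}^{-1}}{24\nu}+o(1)\to0 ,
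\]
where $\Gamma$ and $z$ now refer to $Q$. Pinsker's inequality finishes the proof.
\proofend

\noindent{\bf Proof of Theorem \ref{full}.}
For $s\geq3$ the two models share $\bmu$, $\bM$ and $\bV$. As in \cite{BNP}, put $\bU_k:=\bX_k-\bmu-\bM(\bX_{k-1}-\bmu)$. These are martingale differences with covariance $\bV$, and
\[
 \bX_k-\bmu=\sum_{h\geq0}\bM^h\bU_{k-h},\qquad \Sigma=\sum_{h\geq0}\bM^h\bV(\bM^\top)^h .
\]
The passage from $\bX$ to $\bU$ is an invertible filter common to both models. It preserves the first order at which the cumulants differ. It also preserves \eqref{inner}, when $\Gamma$ is transformed accordingly. We may thus work with $\bU$, whose covariance array is block diagonal with blocks $\bV$. By Lemma \ref{basic}(ii), $\bV$ is positive definite.

Given the past, the cumulant of $\bU_k$ of order $l\geq2$ is
\begin{equation}\label{condcum}
 \bV_l+\sum_i(X_{k-1,i}-\mu_i)\,\bc_l^{(i)} .
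\end{equation}
Let $3\leq r\leq s$, and assume that the moments of order less than $r$ agree in the two models; this is true for $r=3$. Consider the expectation of a product of $r$ coordinates of $\bU$, in which the latest time $k$ occurs $j$ times. It is zero if $j=1$. If $j\geq2$, condition on the past. The $j$ latest factors then give a sum, over partitions into blocks of size at least two, of products of the tensors \eqref{condcum}.

A partition whose blocks have size at most $r-2$ yields a polynomial in $\bX$ that is the same in both models. Its degree is at most $r-j+j/2<r$, so its expectation is the same too. Only two cases remain, each with a single block.
\begin{itemize}
\item If $j=r$, the expectations differ by $\Delta\bV_r$, since $\EE(\bX_{k-1}-\bmu)=0$.
\item If $j=r-1$ and the remaining factor is $U_{k-h,a}$ with $h\geq1$, they differ by $\sum_i(\bM^{h-1}\bV)_{ia}\,\Delta\bc^{(i)}_{r-1}$.
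\end{itemize}
By induction the moments of order less than $s$ agree. At order $s$, the differences just found are therefore also the differences of the cumulants.

Insert them into \eqref{inner}. The first case gives $(\Delta\bV_s,\Delta\bV_s)_\bV$. In the second case there are $s$ positions for the early factor, and we obtain
\[
 s\sum_{h\geq1}\sum_{i,j}\bigl(\bM^{h-1}\bV(\bM^\top)^{h-1}\bigr)_{ij}
 \bigl(\Delta\bc^{(i)}_{s-1},\Delta\bc^{(j)}_{s-1}\bigr)_\bV .
\]
Summing over $h$ and dividing by $s!$ gives the formula for $\mathcal I$. It is positive, because $\Sigma\geq\bV$.

If the offspring cumulants of order $j$ differ, then $s\leq j+1$. In the case $s\leq2$ the means or the covariances of $\bX$ differ, since these determine $\bmu$, $\bM$ and $\bV$. So $n/N^{j-1}\to\infty$ is sufficient, by Theorem \ref{fixed}.

For the converse, take a single-type model whose offspring and immigration laws both charge $0,\dots,j$. The signed measure with masses $(-1)^{j-l}\binom jl$ at $l=0,\dots,j$ annihilates the polynomials of degree less than $j$, and gives the value $j!$ to $x^j$. For small $t>0$, add $t$ times this measure to the offspring law and $-\mu t$ times it to the immigration law. The offspring cumulant of order $j$ changes. The lower offspring cumulants and $\bV_1,\dots,\bV_j$ do not. Thus $s=j+1$, and by Theorem \ref{fixed} the distance does not tend to $1$ unless $n/N^{j-1}\to\infty$. For $p>1$, append the same independent types to both models.
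\proofend

\begin{thebibliography}{99}

\bibitem{BMW}
S.~Baldassarri, M.~Mandjes and J.~Wang.
Parameter inference for partially observed branching processes.
arXiv:2607.08157, 2026.

\bibitem{BRW}
A.~S. Bandeira, J.~Niles-Weed and P.~Rigollet.
Optimal rates of estimation for multi-reference alignment.
{\em Math. Stat. Learn.}, 2:25--75, 2019.

\bibitem{BNP}
M.~Barczy, F.~K. Ned\'enyi and G.~Pap.
On aggregation of multitype Galton--Watson branching processes with immigration.
arXiv:1711.04099, 2017.

\bibitem{BNP2}
M.~Barczy, F.~K. Ned\'enyi and G.~Pap.
On aggregation of subcritical Galton--Watson branching processes with regularly varying immigration.
arXiv:1906.00373, 2019.

\bibitem{BNP3}
M.~Barczy, F.~K. Ned\'enyi and G.~Pap.
On simultaneous limits for aggregation of stationary randomized INAR(1) processes with Poisson innovations.
arXiv:2001.07127, 2020.

\bibitem{Bir}
J.~J. Birch.
Approximations for the entropy for functions of Markov chains.
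{\em Ann. Math. Statist.}, 33:930--938, 1962.

\bibitem{BCG}
S.~G. Bobkov, G.~P. Chistyakov and F.~G\"otze.
Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem.
{\em Ann. Probab.}, 41:2479--2512, 2013.

\bibitem{CDM}
A.~Carpentier, C.~Duval and E.~Mariucci.
Total variation distance for discretely observed L\'evy processes: a Gaussian approximation of the small jumps.
arXiv:1810.02998, 2018.

\bibitem{Dav}
R.~B. Davies.
Asymptotic inference in stationary Gaussian time-series.
{\em Adv. in Appl. Probab.}, 5:469--497, 1973.

\bibitem{DMS}
S.~Demko, W.~F. Moss and P.~W. Smith.
Decay rates for inverses of band matrices.
{\em Math. Comp.}, 43:491--499, 1984.

\bibitem{Duv}
C.~Duval.
When is it no longer possible to estimate a compound Poisson process?
{\em Electron. J. Stat.}, 8:274--301, 2014.

\bibitem{DuvHof}
C.~Duval and M.~Hoffmann.
Statistical inference across time scales.
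arXiv:1106.1031, 2011.

\bibitem{Gra}
C.~W.~J. Granger.
Long memory relationships and the aggregation of dynamic models.
{\em J. Econometrics}, 14:227--238, 1980.

\bibitem{HMW}
G.~Hasanli, M.~Mandjes and J.~Wang.
Inference in an interactive multi-type branching network.
arXiv:2611.00152, 2026.

\bibitem{LeoShi}
V.~P. Leonov and A.~N. Shiryaev.
On a method of calculation of semi-invariants.
{\em Theory Probab. Appl.}, 4:319--329, 1959.

\bibitem{Loc}
R.~Lockhart.
On the non-existence of consistent estimates in Galton--Watson processes.
{\em J. Appl. Probab.}, 19:842--846, 1982.

\bibitem{McD}
D.~R. McDonald.
On local limit theorem for integer-valued random variables.
{\em Theory Probab. Appl.}, 24:613--619, 1979.

\bibitem{McL}
D.~L. McLeish.
Dependent central limit theorems and invariance principles.
{\em Ann. Probab.}, 2:620--628, 1974.

\bibitem{PilSur}
V.~Pilipauskait\.e and D.~Surgailis.
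Joint temporal and contemporaneous aggregation of random-coefficient AR(1) processes.
{\em Stochastic Process. Appl.}, 124:1011--1035, 2014.

\bibitem{Rob}
P.~M. Robinson.
Statistical inference for a random coefficient autoregressive model.
{\em Scand. J. Statist.}, 5:163--168, 1978.

\end{thebibliography}

\end{document}
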